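# EXACT CONVERGENCE RATES FOR REGRESSION WITH BERKSON AND CLASSICAL ERRORS WHEN THE RESPONSE ERROR IS IRREGULAR OR ABSENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carroll, Delaigle and Hall (2007) bounded the convergence rate of a kernel regression estimator when the covariate carries both classical and Berkson errors. We study how far their bound can be improved when these errors are sums of Laplace variables, of smoothness orders $\alpha$ and $\beta$ respectively. The regression function has $k$ bounded derivatives and obeys no shape restriction. The design density is locally positive and has at least $\alpha+1$ bounded derivatives. The response error has a known distribution with index $p\in[0,1]$, where $p=0$ for exact responses, $p=1$ for uniform errors, and $p$ is the shape parameter for gamma errors. If the design density is known, or if $\beta\ge\alpha$, we prove that the pointwise minimax rate is $n^{-k/\kappa}$, where $\kappa=\max\{pk+2(\alpha+\beta)+1,\ 2k+p(\alpha+\beta)\}$. This is faster than the usual deconvolution rate. With exact responses and unknown design density, the rate $n^{-1/2}$ is attainable if and only if $\alpha\le\beta<k-\alpha$. In particular, adding a Berkson error can strictly improve the minimax rate.

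**Keywords**: Berkson errors, Deconvolution, Level sets, Markov moment problem, Minimax lower bound, Minimum distance, Root-$n$ consistency.

**Short Title**: Exact Rates under Mixed Measurement Errors

# 1 INTRODUCTION

We consider estimation of a function $g$ from $n$ independent copies of a pair $(W,Y)$, where

$$Y=g(X)+\eta,\qquad X=L+U_B,\qquad W=L+U_C. \tag{1.1}$$

The variables $L$, $U_B$, $U_C$ and $\eta$ are independent, and $\eta$ has mean zero and finite variance. The Berkson error $U_B$ and the classical error $U_C$ have known distributions, whose characteristic functions decay like $|t|^{-\beta}$ and $|t|^{-\alpha}$. Put $\nu=\alpha+\beta$.

Carroll, Delaigle and Hall (2007) estimated $E(Y\mid L)$ and then removed the effect of $U_B$ by deconvolution. For Laplace-type errors, with $g$ and the density of $L$ both $k$ times differentiable, they obtained the upper bound

$$n^{-k^2/\{(2\alpha+2k+1)(\beta+k)\}}, \tag{1.2}$$

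and left lower bounds open. They read (1.2) as indicating that Berkson error degrades the rate in regression, whereas it improves the rate in density estimation (Delaigle, 2007). Yin et al. (2013) later treated the model by Tikhonov regularisation. For errors of a single type see Fan and Truong (1993), Delaigle, Hall and Qiu (2006), Proksch et al. (2020) and Holzmann and Meister (2024). These methods work from conditional means, and their natural benchmark is the deconvolution rate $n^{-k/(2k+2\nu+1)}$.

We show that the best rate also depends on the distribution of $\eta$, and can be much faster than that benchmark. Suppose that $U_B$ and $U_C$ are sums of Laplace variables, and that the design density is locally positive with $\alpha+1$ bounded derivatives. If that density is known, or if $\beta\ge\alpha$, our upper and lower bounds match and give the following rates.

| Response error | Minimax rate | Case $\alpha=\beta=2$, $k=5$ |
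|---|---|---|
| Normal or Laplace | $n^{-k/(2k+2\nu+1)}$ | $n^{-5/19}$ |
| Known uniform or exponential | $n^{-k/\max(k+2\nu+1,\,2k+\nu)}$ | $n^{-5/14}$ |
| None | $n^{-k/\max(2\nu+1,\,2k)}$ | $n^{-1/2}$ |

In the setting of the last column, (1.2) equals $n^{-5/21}$. The first row is the expected answer and is included for comparison. The last row is a limit that no distribution of $\eta$ can improve on. It gives root-$n$ estimation of $g$ itself, uniformly over a full smoothness class, although $X$ is never observed. When the design density is unknown, we prove that this is impossible if $\beta<\alpha$. The Berkson error can therefore be what makes the root-$n$ rate attainable.

Several earlier results are related to ours. Without covariate errors, irregular response errors are known to accelerate convergence (Hall and Van Keilegom, 2009; Jirak et al., 2014). Schennach (2013) uses whole conditional distributions in a Berkson model with an instrument, and Balabdaoui et al. (2021) use a known response error distribution to estimate a monotone curve. Delaigle, Hall and Müller (2007) obtain root-$n$ rates for a smoothed version of the regression function. Closest in spirit, Boysen and Munk (2008) show that finitely many jumps can be located at rate $n^{-1/2}$ in an inverse problem. Our method exploits the jumps of the indicators $1\{g\le y\}$. The difficulty is that, over a smoothness class, these jumps can be arbitrarily numerous and arbitrarily close together.

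Section 2 defines the estimator and Section 3 states its properties. Upper bounds are proved in Section 4 and lower bounds in Section 5.

# 2 MINIMUM-DISTANCE METHOD

Throughout, $U_C$ and $U_B$ are sums of $\alpha/2$ and $\beta/2$ independent centred Laplace variables with arbitrary scales. Thus $\alpha$ and $\beta$ are even integers. One of them may be zero, but $\nu\ge2$. If $\lambda_i$ are the scales for $U_B$, put $D_B=\prod_i(1-\lambda_i^2\,d^2/dx^2)$, and define $D_C$ similarly. These operators invert convolution with the error densities $f_B$ and $f_C$.

Fix a compact interval $\mathcal R$ and integers $k\ge1$ and $s\ge\alpha+1$. Define

$$\mathcal G=\Big\{g\in C^k:\ \max_{0\le j\le k}\sup|g^{(j)}|\le M,\ \int|g|\le M\Big\}.$$

Let $\mathcal F$ be the class of densities $f\in C^s$ such that $\sup|f^{(j)}|\le M$ for $0\le j\le s$, and $f\ge1/M$ within distance 1 of $\mathcal R$. We take $M$ so large that some density meets these conditions with $M/2$ in place of $M$. Write $P_{g,f}$ for the law of $(W,Y)$ when $L$ has density $f$, and $P_n$ for the empirical law. By translation, it suffices to describe estimation at a point $0\in\mathcal R$.

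Define the ramp functions

$$\Lambda_{y,y'}(z)=\int_y^{y'}1\{z\le t\}\,dt.$$

Suppose that, for some $p\in[0,1]$, we know jointly measurable functions $\chi_{y,y'}$ such that

$$E\chi_{y,y'}(z+\eta)=\Lambda_{y,y'}(z),\qquad E\{\chi_{y,y'}(z+\eta)^2\}\le C|y-y'|^{2-p}, \tag{2.1}$$

uniformly for $z,y,y'$ in each bounded set. Examples are given in Section 3.1. Put

$$\kappa=\max(pk+2\nu+1,\ 2k+p\nu),\qquad q=\min(k,\nu+1),\qquad h_n=n^{-1/\kappa}. \tag{2.2}$$

Let $A$ be a sufficiently large constant, depending only on $k$, $\nu$ and $M$. For $g\in\mathcal G$ and $0<h\le1$, define

$$r_h(g)=\max\Big\{h,\ \max_{1\le j<q}|g^{(j)}(0)/A|^{1/(q-j)}\Big\},\qquad b_h(g)=\max\Big\{h^q,\ \max_{1\le j<q}|g^{(j)}(0)|h^j/A\Big\},$$

and $I_h(g)=[g(0)-10Ab_h(g),\,g(0)+10Ab_h(g)]$. When $r_h(g)>h$, it is a radius within which $g$ behaves like a nonconstant polynomial of degree less than $q$. Local scales of this kind are familiar from Fefferman and Phong (1978).

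For a signed measure $Q$, put $\|Q\|_{r,\chi}=\sup_J|\int1_J(w)\chi(y)\,dQ(w,y)|$, the supremum being over intervals $J\subseteq[-r,r]$. With $r=r_h(g)$ and $b=b_h(g)$, let

$$\Delta_h(g,f)=\frac{b^{-2}\iint_{I_h(g)^2}\|P_n-P_{g,f}\|_{r,\chi_{y,y'}}\,dy\,dy'+b\,\|P_n-P_{g,f}\|_{r,1}}{h^k\,b\,r^{\nu+1-q}}. \tag{2.3}$$

Let $\mathcal H=\{2^ih_n\le1:i=0,1,\ldots\}$ and

$$\Delta(g,f)=\max_{h\in\mathcal H}\,(h/h_n)^{k/2}\Delta_h(g,f).$$

Choose $(\hat g,\hat f)\in\mathcal G\times\mathcal F$ to minimise $\Delta$ to within 1, holding $\hat f=f$ if $f$ is known. Our estimator is $\hat g(0)$. The criterion is upper semicontinuous for locally uniform convergence of derivatives, so the choice can be made measurably from a countable dense set.

The comparison case $p=2$ needs no knowledge of the law of $\eta$. There we replace (2.3) by

$$\Delta_h(g,f)=h^{-(k+\nu+1)}\big(\|P_n-P_{g,f}\|_{h,\iota}+\|P_n-P_{g,f}\|_{h,1}\big),\qquad\iota(y)=y. \tag{2.4}$$

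# 3 THEORETICAL PROPERTIES

## 3.1 Notation and Assumptions

For $\mathcal F'\subseteq\mathcal F$, define the minimax risk

$$\mathcal E_n(\mathcal F')=\inf_{\hat g}\ \sup_{g\in\mathcal G,\,f\in\mathcal F'}\ \sup_{x\in\mathcal R}E|\hat g(x)-g(x)|.$$

Our lower bound with index $p>0$ assumes that $\eta$ has a density satisfying

$$\int\{f_\eta(y-t)^{1/2}-f_\eta(y)^{1/2}\}^2\,dy\le C|t|^p. \tag{3.1}$$

For $p=0$, (3.1) is understood to impose no condition. Normal and Laplace errors satisfy (3.1) with $p=2$.

In the following examples, (2.1) and (3.1) hold with the same $p$. Both conditions are unaffected by changes of location and scale, and we may take $y<y'$.

*No response error.* Take $p=0$ and $\chi_{y,y'}=\Lambda_{y,y'}$.

*Uniform error on $[-1,1]$.* Take $p=1$ and $\chi_{y,y'}(v)=2\sum_{m\ge0}1_{[y,y']}(v+2m+1)$. This function is unbiased, nonnegative and bounded, which gives (2.1). Condition (3.1) is immediate.

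*Gamma error with shape $p\in(0,1]$.* For $p=1$ take $\chi^*=\Lambda_{y,y'}+1_{[y,y']}$, which is unbiased by integration by parts. For $p<1$ take $\chi(v)=E\chi^*(v+\Gamma)$, where $\Gamma$ is gamma with shape $1-p$. In both cases $0\le\chi\le C|y-y'|^{1-p}$ and $E\chi(z+\eta)\le|y-y'|$, giving (2.1). The left side of (3.1) is at most the $L^1$ distance between the two densities, which is $O(|t|^p)$.

## 3.2 Minimax Rates

**Theorem 3.1.** *Suppose that (2.1) holds with $p\in[0,1]$, or that $p=2$. Assume one of the following:*

*(a) $\mathcal F'=\mathcal F$ and $\beta\ge\alpha$;*

*(b) $\mathcal F'=\{f\}$ for some $f\in\mathcal F$;*

*(c) $\mathcal F'=\mathcal F$ and $(s-\beta-1)/(2s+2\alpha+1)\ge k/\kappa$.*

*Then $\mathcal E_n(\mathcal F')=O(n^{-k/\kappa})$, with $\kappa$ as at (2.2).*

**Theorem 3.2.** *If (3.1) holds with $p\in[0,2]$, then for every $f\in\mathcal F$ there is $c>0$ such that $\mathcal E_n(\{f\})\ge c\,n^{-k/\kappa}$ for all large $n$.*

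The bounds match, without logarithmic factors, for every response error listed in Section 3.1. Whenever $\kappa>2k$, case (c) covers all $\alpha$ and $\beta$, provided the design is sufficiently smooth. In that case (2.3) or (2.4) is given one extra term, described in Section 4.3.

The two terms in $\kappa$ come from different functions. The first comes from a nearly constant function with a short burst of oscillation. The second, which takes over when $p\le1$ and $k>\nu$, comes from a function close to a multiple of $x^\nu$, whose degenerate zero has split into $\nu$ nearby simple zeros.

## 3.3 Root-$n$ Estimation and the Role of the Berkson Error

Let $d_K$ denote the supremum distance between bivariate distribution functions.

**Theorem 3.3.** *Let $\eta\equiv0$ and $k>\nu$. Suppose $g,\tilde g\in\mathcal G$ and $f,\tilde f\in\mathcal F$, and that either $\beta\ge\alpha$ or $f=\tilde f$. Then*

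$$\sup_{x\in\mathcal R}|g(x)-\tilde g(x)|\le C\,d_K(P_{g,f},P_{\tilde g,\tilde f}),$$

*where $C$ does not depend on the four functions.*

We have $E\,d_K(P_n,P)=O(n^{-1/2})$ uniformly in $P$ (Kiefer, 1961). In this setting, therefore, the estimator that minimises $d_K(P_n,P_{g,f})$ to within $n^{-1/2}$, in the manner of Wolfowitz (1957), satisfies $E\sup_{\mathcal R}|\hat g-g|=O(n^{-1/2})$. It needs no bandwidth.

**Theorem 3.4.** *Let $\beta<\alpha$ and $m=\max(k,s+\beta+1)$. For every distribution of $\eta$, including $\eta\equiv0$, there is $c>0$ such that $\mathcal E_n(\mathcal F)\ge c\,n^{-m/(2m+1)}$ for all large $n$.*

Theorems 3.1(a), 3.2 and 3.4, with $p=0$, give the following characterisation.

**Corollary 3.1.** *If $\eta\equiv0$, then $\mathcal E_n(\mathcal F)=O(n^{-1/2})$ if and only if $\alpha\le\beta<k-\alpha$.*

For example, take exact responses, a Laplace classical error and $k=s=5$. With no Berkson error, the risk is at least of order $n^{-6/13}$. With a Laplace Berkson error of any fixed positive variance, it is of order $n^{-1/2}$. With a sum of two such errors, it is of order $n^{-5/13}$.

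We do not determine the exact rate when $\beta<\alpha$, the design is unknown and (c) fails. Nor do we address efficient computation. The rates for $p\le1$ use both the known law of $\eta$ and its independence of $X$, so they do not apply to binary responses.

# 4 PROOFS OF THEOREMS 3.1 AND 3.3

## 4.1 Preliminaries

Below, $c$ and $C$ are positive constants that do not depend on $n$, $h$ or the members of $\mathcal G$ and $\mathcal F$.

An error density $f_Z$ of order $\mu\ge2$ has $\mu-2$ continuous derivatives. On each closed half-line it is strictly positive and is a finite linear combination of functions $|x|^ie^{-|x|/\lambda}$. Hence

$$|f_Z^{(j)}(x)|\le C_jf_Z(x)\quad(x\ne0),\qquad f_Z(x+u)\le Cf_Z(x)\quad(|u|\le1). \tag{4.1}$$

For $\phi\in C^m[-1,1]$, write $[\phi]_m=\max_{0\le j<m}|\phi^{(j)}(0)|$.

**Lemma 4.1.** *For $m\ge1$ and $0<\lambda\le1$ there is $c_*=c(m,\lambda)\in(0,1)$ with the following property. Suppose $[\phi]_m>0$ and $\sup|\phi^{(m)}|\le c_*[\phi]_m$. Then $\phi$ has fewer than $m$ zeros, and every subinterval of length $\lambda$ contains an interval of length $c_*$ on which $|\phi|\ge c_*[\phi]_m$.*

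*Proof.* Take $[\phi]_m=1$. If $\phi$ had $m$ zeros, Rolle's theorem would give $1\le2^mc_*$, which is false for small $c_*$. By compactness, on every interval of length $\lambda$ the Taylor polynomial of degree $m-1$ has supremum norm at least some $c'(m,\lambda)>0$. The function $\phi$ differs from this polynomial by at most $c_*$, and $|\phi'|\le3$. The second claim follows for small $c_*$. ∎

## 4.2 A Stability Inequality for Level Sets

Let $g,\tilde g\in\mathcal G$ and $d=g-\tilde g$. We choose first $A_0\ge2M$, and then $A\ge A_1=2^{k+2}A_0$, sufficiently large. Put

$$\delta=\delta(g,\tilde g)=\max_{0\le j<k}|d^{(j)}(0)/A_0|^{1/(k-j)}\le1.$$

Suppose that $0<h\le\delta<2h$. Taylor's formula gives

$$\sup_{|x|\le u}|d^{(j)}(x)|\le A_1u^{k-j}\qquad(0\le j\le k,\ \ h\le u\le1). \tag{4.2}$$

Label the functions so that $r=r_h(g)\le r_h(\tilde g)$. Put $b=b_h(g)$ and $I=[g(0)-4Ab,\,g(0)+4Ab]$. The definitions give $r\le1$ and

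$$rh^{q-1}\le b\le r^{q-1}h. \tag{4.3}$$

By (4.2), $|r_h(g)-r_h(\tilde g)|\le h$ and $|b_h(g)-b_h(\tilde g)|\le h^q$. Therefore

$$r_h(\tilde g)\le2r,\qquad b/2\le b_h(\tilde g)\le2b,\qquad I\subseteq I_h(g)\cap I_h(\tilde g). \tag{4.4}$$

On $[-h,h]$ we have $|g-g(0)|\le2Ab$ and $|d|\le Ab$, so both functions stay within $3Ab$ of $g(0)$.

Let $\mathcal K$ be the class of smooth functions supported in $[-1,1]$ whose derivatives of orders $0,\ldots,\nu+1$ are bounded by 1.

**Proposition 4.1.** *In this setting,*

$$\frac1{b^2}\iint_{I^2}\sup_{K\in\mathcal K}\Big|\int K(x/r)\big[\Lambda_{y,y'}\{g(x)\}-\Lambda_{y,y'}\{\tilde g(x)\}\big]dx\Big|\,dy\,dy'\ \ge\ c\,h^k\,b\,r^{1-q}. \tag{4.5}$$

Recovering a union of intervals from its moments is Markov's moment problem, and Newton's identities are a known tool for it; see Gosse and Runborg (2008). Putinar (2020) gives stability bounds for polynomial sublevel sets. Here we need a bound that is linear in the vertical distance between the functions, and uniform as the endpoints of the intervals merge.

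*Proof.* The function $d(h\,\cdot)$ satisfies $[d(h\,\cdot)]_k\ge A_0h^k$, and its $k$th derivative is at most $2Mh^k$. Also, $\sup_{K\in\mathcal K}|\int K\phi|$ is a norm on polynomials $\phi$ of degree less than $k$. Thus, for large $A_0$,

$$\sup_{K\in\mathcal K}\Big|\int K(x/h)\,d(x)\,dx\Big|\ge ch^{k+1}. \tag{4.6}$$

If $r=h$, then $b=h^q$. For $y\le g(0)-3Ab$ and $y'\ge g(0)+3Ab$, the difference of ramps in (4.5) equals $-d$ on $[-h,h]$. So (4.6) implies (4.5).

Now let $r>h$, so that $q\ge2$. On $[-1,1]$ define

$$G(x)=\frac{g(rx)-g(0)}{Ar^q},\qquad\tilde G(x)=\frac{\tilde g(rx)-g(0)}{Ar^q},\qquad\bar G=\frac{G+\tilde G}2.$$

Put $\sigma=b/r^q\le1$ and $\varepsilon=h^k/r^q$. Then $G(0)=0$ and $[G]_q=1$, and the $q$th derivatives of $G$ and $\tilde G$ are at most $M/A$. By (4.2), the derivatives of $G-\tilde G$ of orders $0,\ldots,q$ are at most $A_1/A$.

Set $c_1=c(q,1/2)$, $\theta=c_1/12$, $c_2=c(k,\theta)$ and $c_3=c(q-1,c_2)$. These do not depend on $A_0$ or $A$, so each use of Lemma 4.1 below is justified by taking $A_0$, and then $A$, large.

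*Step 1: a cutoff.* There are intervals $Z_-\subset[-1,-1/2]$ and $Z_+\subset[1/2,1]$, of length $c_1$, on which $|G|\ge c_1$. Let $\Omega$ be the interval between them. If $A_1/A\le c_1/4$, then

$$S_t=1\{G\le t\}-1\{\tilde G\le t\}$$

vanishes on $Z_\pm$ for $|t|<c_1/2$, and neither function takes the value $t$ there. Moreover $|\bar G|<c_1/2$ on $[0,\theta]$.

*Step 2: an interval of good levels.* Apply Lemma 4.1 to $d(h\,\cdot)$. It gives an interval in $[0,\theta]$, of length $c_2$, on which $|d(h\xi)|\ge ch^k$.

Next consider $\phi(\xi)=h(g'+\tilde g')(h\xi)/2$. Since $b>h^q$, we have $[\phi]_{q-1}\ge Ab/2$, while $|\phi^{(q-1)}|\le Mb$. Hence $|\phi|\ge c_3Ab/2$ on a subinterval of length $c_3$. Multiplying this subinterval by $h/r$ gives an interval $J\subset[0,\theta]$, of length $c_3h/r$, on which

$$|G-\tilde G|\ge c\varepsilon,\qquad|\bar G'|\ge c_3\sigma r/(2h). \tag{4.7}$$

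In particular, $\bar G(J)$ has length at least $c_3^2\sigma/2$.

Let $c_4=c_3^2/(32q)$. By Lemma 4.1, each of $G'$, $\tilde G'$, $G'\pm c_4\sigma$ and $\tilde G'\pm c_4\sigma$ has at most $q-2$ zeros. So $\{|G'|\le c_4\sigma\}$ has at most $2q$ components, and $G$ maps each to an interval of length at most $2c_4\sigma$. The same holds for $\tilde G$.

Deleting all these images from $\bar G(J)$ removes at most $4q$ intervals and at most half the length. What remains contains an open interval $T$ of length $c\sigma$.

For $t\in T$, each of the equations $G=t$ and $\tilde G=t$ has at most $q-1$ roots in $\Omega$. These roots are interior, and the absolute slope at each exceeds $c_4\sigma$. Their number is therefore constant on $T$, and they are $C^1$ functions of $t$ with derivatives at most $C/\sigma$. By (4.7), the solution $z=z(t)\in J$ of $\bar G(z)=t$ obeys the same derivative bound.

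*Step 3: an algebraic inequality.* On $\Omega$, each root contributes a jump of $+1$ or $-1$ to $S_t$. As $S_t$ vanishes at both ends, there are equally many upward jumps $u_1,\ldots,u_N$ and downward jumps $v_1,\ldots,v_N$, with $N<q$. A root common to both equations is counted twice. Define

$$\pi_u=\prod_i(z-u_i),\qquad\pi_v=\prod_i(z-v_i).$$

The numbers $G(z)-t$ and $\tilde G(z)-t$ have opposite signs, and their absolute values are at least $c\varepsilon$. Thus $S_t(z)=\pm1$. The numbers of $u_i$ and of $v_i$ to the left of $z$ therefore differ by one, so $\pi_u\pi_v<0$.

The remainder formula for polynomial interpolation gives $|G(z)-t|\le C\prod|z-x_i|$, where $x_i$ runs over the roots of $G=t$ in $\Omega$. The same holds for $\tilde G$. Multiplying the two bounds gives $|\pi_u\pi_v|\ge c\varepsilon^2$. Because the signs are opposite,

$$|\pi_u-\pi_v|\ge2|\pi_u\pi_v|^{1/2}\ge c\varepsilon. \tag{4.8}$$

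By continuity, $\pi_u-\pi_v$ has constant sign on $T$.

*Step 4: moments.* Put

$$\mu_j(t)=\int_\Omega x^jS_t(x)\,dx=\frac1{j+1}\sum_i\big(v_i^{j+1}-u_i^{j+1}\big).$$

By Newton's identities, $\pi_u$ is a fixed polynomial in $z$ and the first $N$ power sums of the $u_i$. Subtracting the same expression for $\pi_v$ gives

$$\pi_u-\pi_v=\sum_{j<N}Q_j(t)\mu_j(t),$$

where each $Q_j$ is a fixed polynomial in $z$, the $u_i$ and the $v_i$. By Step 2, $|Q_j|\le C$ and $|Q_j'|\le C/\sigma$.

Multiply by the tent function of height 1 on $T$ and integrate by parts. By (4.8), for every $t'\in T$,

$$c\varepsilon\sigma\le\frac C\sigma\sum_{j<N}\int_T\Big|\int_{t'}^t\mu_j\Big|\,dt.$$

Averaging over $t'$ gives

$$\sigma^{-2}\iint_{T^2}\max_{j<N}\Big|\int_t^{t'}\mu_j\Big|\,dt\,dt'\ge c\varepsilon\sigma. \tag{4.9}$$

Take a smooth $\omega$, with derivatives bounded in terms of $c_1$, that equals 1 on $\Omega$ and vanishes off $Z_-\cup\Omega\cup Z_+$. Then $K_j(x)=c\,x^j\omega(x)$ belongs to $\mathcal K$. Let $y=g(0)+Ar^qt$ and $y'=g(0)+Ar^qt'$. These are values of $(g+\tilde g)/2$ on $[0,h]$, so they lie in $I$.

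For $K=K_j$, the inner integral in (4.5) equals $cAr^{q+1}\int_t^{t'}\mu_j$. By (4.9), the left side of (4.5) is at least $cr^{q+1}\varepsilon\sigma=ch^kbr^{1-q}$. ∎

## 4.3 Passing to the Observed Variables

Keep the setting of Section 4.2. Let $f,\tilde f\in\mathcal F$ and $Q=P_{g,f}-P_{\tilde g,\tilde f}$. Fix $y,y'\in I$ and omit them from subscripts. Put $a(l)=E\Lambda\{g(l+U_B)\}$, and define $\tilde a$ similarly.

Suppose $\phi$ is supported in $[-r,r]$ and $\phi^{(\alpha)}$ is absolutely continuous. Then $E\{D_C\phi(W)\mid L\}=\phi(L)$, and the total variation of $D_C\phi$ is at most $C\int|\phi^{(\alpha+1)}|$. Using independence and (2.1), we obtain

$$\Big|\int\phi\,(fa-\tilde f\tilde a)\Big|\le C\|Q\|_{r,\chi}\int|\phi^{(\alpha+1)}|,\qquad\Big|\int\phi\,(f-\tilde f)\Big|\le C\|Q\|_{r,1}\int|\phi^{(\alpha+1)}|. \tag{4.10}$$

For $K\in\mathcal K$, put $K_r=K(\cdot/r)$ and $\psi=(D_BK_r)/\tilde f$. Then $|\psi^{(j)}|\le Cr^{-\beta-j}$ for $j\le\alpha+1$. Since $D_Ba=\Lambda\circ g$,

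$$\int K_r\,(\Lambda\circ g-\Lambda\circ\tilde g)=\int\psi\,(fa-\tilde f\tilde a)-\int\psi a\,(f-\tilde f). \tag{4.11}$$

By (4.10), the first term on the right is at most $Cr^{-\nu}\|Q\|_{r,\chi}$ in absolute value. For the second term, note that $|\Lambda|\le Cb$. Then (4.1) and $D_Ba=\Lambda\circ g$ give $|a^{(j)}|\le Cb$ for $j\le\beta$.

*Case (a).* The variation of $\Lambda\circ g$ on $[-r,r]$ is at most $Cb$. If $r=h$, this holds because $|g'|\le Cb/h$ there. If $r>h$, it holds because $g$ has fewer than $q$ monotone pieces there. As $\alpha\le\beta$, it follows that $\int_{-r}^r|a^{(\alpha+1)}|\le Cb$. Hence $\int|(\psi a)^{(\alpha+1)}|\le Cbr^{-\nu}$, and (4.10) bounds the second term by $Cbr^{-\nu}\|Q\|_{r,1}$.

*Case (b).* The second term vanishes.

In either case, Proposition 4.1 yields

$$c\,h^kb\,r^{\nu+1-q}\le b^{-2}\iint_{I^2}\|Q\|_{r,\chi_{y,y'}}\,dy\,dy'+b\|Q\|_{r,1}. \tag{4.12}$$

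Inserting $P_n$ by the triangle inequality and using (4.4), we conclude that

$$\Delta_h(g,f)+\Delta_h(\tilde g,\tilde f)\ge c\qquad\text{whenever }h\le\delta(g,\tilde g)<2h. \tag{4.13}$$

*Case (c).* Let $\|\cdot\|_*$ be the norm of $C^\beta[-1,1]$. The second term equals $\int K_r\,D_B\{a(f-\tilde f)/\tilde f\}$, so it is at most $Crb\|f-\tilde f\|_*$. Thus (4.13) still holds if we add $h^{-k}\|\check f-f\|_*$ to $\Delta_h(g,f)$, where $\check f$ is a preliminary estimator.

Take $\check f(x)=n^{-1}\sum_i(D_C\varphi_\lambda)(x-W_i)$. Here $\varphi_\lambda=\lambda^{-1}\varphi(\cdot/\lambda)$, the kernel $\varphi$ is smooth, compactly supported and of order $s$, and $\lambda=n^{-1/(2s+2\alpha+1)}$. For $j\le\beta+1$, the bias of $\check f^{(j)}$ is $O(\lambda^{s-j})$ and its variance is $O(n^{-1}\lambda^{-2\alpha-2j-1})$. Sobolev's inequality and (c) give

$$E\|\check f-f\|_*^2\le C\lambda^{2(s-\beta-1)}\le Ch_n^{2k}. \tag{4.14}$$

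## 4.4 Completion of the Proofs

Let $(g,f)$ be the true pair, and put $r=r_h(g)$ and $b=b_h(g)$. Symmetrisation, followed by Doob's inequality with the observations ordered by $W_i$, gives

$$E\|P_n-P_{g,f}\|_{r,\chi}^2\le Cn^{-1}E\{1(|W|\le r)\chi(Y)^2\}.$$

The density of $W$ is at most $M$. So the right side is at most $Cr/n$ for $\chi=1$. By (2.1), it is at most $Crb^{2-p}/n$ for the functions $\chi_{y,y'}$ in (2.3).

By Minkowski's inequality and (4.3), the second moment of (2.3) is therefore at most

$$\frac C{n\,h^{2k}\,b^p\,r^{2\nu+1-2q}}\le\frac C{n\,h^{2k+p(q-1)}\,r^{2\nu+1-2q+p}}.$$

If $k\le\nu$, the exponent of $r$ is positive, and $r\ge h$ gives the bound $C/(nh^{pk+2\nu+1})$. If $k>\nu$, the exponent is $p-1\le0$, and $r\le1$ gives $C/(nh^{2k+p\nu})$. In both cases the bound is $C(h_n/h)^\kappa$.

Since $\kappa\ge2k$, and using (4.14) in case (c), we have $E\Delta_h(g,f)^2\le C(h_n/h)^{2k}$ for $h\in\mathcal H$. Consequently

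$$E\Delta(g,f)^2\le C\sum_{h\in\mathcal H}(h_n/h)^k\le C.$$

If $\delta(g,\hat g)\ge h_n$, choose $h\in\mathcal H$ with $h\le\delta(g,\hat g)<2h$. By (4.13) and the definition of the estimator, $c(h/h_n)^{k/2}\le2\Delta(g,f)+1$. Whether or not $\delta(g,\hat g)\ge h_n$, we thus have

$$|\hat g(0)-g(0)|\le A_0\,\delta(g,\hat g)^k\le Ch_n^k\{1+\Delta(g,f)^2\}.$$

Taking expectations proves Theorem 3.1 for $p\le1$.

For $p=2$, use Section 4.3 with $r=h$, $b=1$ and $\Lambda=\chi=\iota$, and with (4.6) in place of (4.5). This gives (4.13) for the criterion (2.4), whose second moment is at most $C/(nh^{2k+2\nu+1})$. The rest of the argument is unchanged.

For Theorem 3.3, we may suppose $\delta>0$ and take $h=\delta$. Here $q=\nu+1$ and $\chi=\Lambda$. With $d_K=d_K(P_{g,f},P_{\tilde g,\tilde f})$, we have $\|Q\|_{r,\Lambda_{y,y'}}\le2|y-y'|d_K$ and $\|Q\|_{r,1}\le2d_K$. Then (4.12) gives $|g(0)-\tilde g(0)|\le A_0\delta^k\le Cd_K$. The constant is the same at every point of $\mathcal R$. ∎

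# 5 PROOFS OF THEOREMS 3.2 AND 3.4

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If two parameters give laws of $(W,Y)$ with squared Hellinger distance $H^2\le C/n$, then for large $n$ the minimax risk is at least a constant times the difference between their values of $g(0)$.

Moment matching is a standard way to find such pairs. Here we match moments of all the sublevel sets at once.

## 5.1 Prescribing the Moments of Level Sets

Fix $N\ge1$, and now let $G(\xi)=\prod_{i=0}^{N-1}(\xi-i/N)$. For small $t_0$ and $|t|\le t_0$, the equation $G=t$ has smooth simple solutions $z_i(t)$ with $z_i(0)=i/N$. Their ranges are disjoint subintervals of $(-1,1)$. Fix a smooth $\rho$ supported in $(-t_0,t_0)$, with $\rho(0)=1$.

**Lemma 5.1.** *There is $\tau>0$ such that, for each $v=(v_0,\ldots,v_{N-1})$ with $|v|\le\tau$, there is a smooth $G_v$ that equals $G$ outside $(-1,1)$ and satisfies $\|G_v-G\|_{C^k}\le C|v|$. For Lipschitz $\phi$ on $[-1,1]$, the function*

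$$R_\phi(t)=\int\phi\,\big(1\{G_v\le t\}-1\{G\le t\}\big)$$

*is Lipschitz and is supported in $(-t_0,t_0)$. Moreover:*

*(i) $R_\phi=v_j\rho$ when $\phi(\xi)=\xi^j$ and $j<N$;*

*(ii) $|R_\phi'|\le C|v|(\sup|\phi|+\operatorname{Lip}\phi)$;*

*(iii) $|G_v(0)|\ge c|v|$ if $|v_j|\le\tau|v_{N-1}|$ for all $j<N-1$.*

*Proof.* Let $e_i$ be the sign of $G'(i/N)$, and put $\Phi_j(z)=\sum_ie_iz_i^{j+1}/(j+1)$ for $0\le j<N$. The Jacobian of $\Phi$ at $z(0)$ is a Vandermonde matrix up to signs. For small $t_0$ and $\tau$ we may therefore define

$$z(t,v)=\Phi^{-1}\big[\Phi\{z(t)\}+\rho(t)v\big].$$

Each $z_i(\cdot,v)$ differs from $z_i$ by $O(|v|)$ in $C^{k+1}$, and equals $z_i$ near $\pm t_0$. It is thus a diffeomorphism onto the same interval. Define $G_v$ to be its inverse on that interval, and to be $G$ off these intervals. Then

$$R_\phi(t)=\sum_ie_i\int_{z_i(t)}^{z_i(t,v)}\phi,$$

which gives (i) and (ii).

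The derivative of $z_0(0,v)$ with respect to $v_{N-1}$, at $v=0$, is $\pm1/G'(0)\ne0$. So under the condition in (iii), $|z_0(0,v)|\ge c|v|$. Since $G_v$ vanishes at $z_0(0,v)$ and its slope is bounded away from zero on this branch, (iii) follows. ∎

Let $\omega_1$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $\omega_2$ be smooth, supported in $[1/4,1]$, and map $[1/2,3/4]$ affinely onto $[-t_0,t_0]$. For $h\le\ell\le1/8$, put

$$g_v(x)=b\{G_v(x/h)\,\omega_1(x/\ell)+\omega_2(x)\}.$$

For a small constant $c_0$, both $g_v$ and $g_0$ belong to $\mathcal G$ under either of the following choices:

$$\ell=h,\quad b=c_0h^k; \tag{5.1}$$

$$\ell=1/8,\quad b=c_0h^N,\quad|v|\le Ch^{k-N}. \tag{5.2}$$

For (5.2), note that $bG(x/h)=c_0\prod_i(x-ih/N)$ has bounded coefficients.

## 5.2 Hellinger Distances

Fix $f\in\mathcal F$. Let $F(x,w)$ be the joint density of $(X,W)$, and put $F_0(w)=F(0,w)$. This function is bounded and integrable. On $|x|\le1$, the function $F(\cdot,w)$ has $\nu-2$ continuous derivatives, and

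$$F(x,w)\ge cF_0(w),\qquad|\partial_x^jF(x,w)|\le CF_0(w)\quad(j\le\nu,\ x\ne w). \tag{5.3}$$

If one error is absent, this follows at once from (4.1). Otherwise

$$F(x,w)=\int f_B(x-l)f(l)f_C(w-l)\,dl\ge cf_B(x)f_C(w). \tag{5.4}$$

Then (4.1) gives the lower bound in (5.3) and the derivative bounds for $j<\beta$. The remaining claims follow from (5.4) and the identity $D_BF(x,w)=f(x)f_C(w-x)$.

Let $Q_v$ be the law of $(W,g_v(X)/b)$. Because of the term $\omega_2$, $Q_v$ dominates the measure $cF_0(w)\,dw\,dt$ on $|t|\le t_0$. The signed measure $Q_v-Q_0$ has density

$$hR_\phi'(t),\qquad\text{where }\phi(\xi)=F(h\xi,w). \tag{5.5}$$

**Lemma 5.2.** *Assume (3.1). Let $Q'$ be a probability law such that $Q'-Q_v$ has a density $\gamma(w,t)$ supported in $|t|\le t_0$. Suppose $\int\gamma\,dt=0$ and $|\gamma(w,t)|\le e(w)F_0(w)$. Then the two laws of $(W,Y)$ obtained by setting $Y=bt+\eta$ satisfy*

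$$H^2\le Cb^p\int e^2F_0.$$

*Proof.* For $p=0$, we have $H^2(Q',Q_v)\le C\iint\gamma^2/F_0$, and adding noise cannot increase $H$.

For $p>0$, put $f_t(y)=f_\eta(y-bt)$, and take integrals in $t$ and $t'$ over $[-t_0,t_0]$. The difference of the observed densities is

$$(2t_0)^{-1}\iint(f_t-f_{t'})\,\gamma(w,t)\,dt\,dt'.$$

By the Cauchy–Schwarz inequality, its square is at most

$$Ce^2F_0^2\iint\big(f_t^{1/2}-f_{t'}^{1/2}\big)^2dt\,dt'\ \int f_t\,dt.$$

The observed density under $Q_v$ is at least $cF_0\int f_t\,dt$. Divide by this, integrate over $(w,y)$ and apply (3.1). ∎

## 5.3 Proof of Theorem 3.2

We take only the last coordinate of $v$ to be nonzero. By Lemma 5.1(i), any polynomial of degree at most $N-2$ may then be subtracted from $\phi$ in (5.5).

By (5.3), subtracting the Taylor polynomial of degree $\nu-2$ leaves a function whose supremum and Lipschitz constant are at most $Ch^{\nu-1}F_0(w)$. If $|w|>h$, subtracting that of degree $\nu-1$ improves this to $Ch^\nu F_0(w)$.

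*First construction.* Take $N=\nu+1$, $v_{N-1}=\tau$ and (5.1). Then $|g_v(0)-g_0(0)|\ge ch^k$. Lemma 5.2 applies with $e(w)=Ch^\nu$ for $|w|\le h$, and $e(w)=Ch^{\nu+1}$ otherwise. Therefore

$$H^2(P_{g_v,f},P_{g_0,f})\le Ch^{pk+2\nu+1}.$$

*Second construction.* The second term in $\kappa$ can be the larger only when $k>\nu$. In that case take $N=\nu$, $v_{N-1}=\tau h^{k-\nu}$ and (5.2). Again $|g_v(0)-g_0(0)|\ge ch^k$. Now $e(w)=Ch|v|h^{\nu-1}\le Ch^k$, so

$$H^2(P_{g_v,f},P_{g_0,f})\le Ch^{2k+p\nu}.$$

Use the construction with the larger exponent, and take $h=n^{-1/\kappa}$. ∎

## 5.4 Proof of Theorem 3.4

We perturb the design so as to imitate the leading effect of a change in $g$. Let $f$ satisfy the conditions defining $\mathcal F$ with $M/2$ in place of $M$. Write $D_B=\sum_{j\le\beta}d_j(d/dx)^j$, and take

$$N=\beta+1,\qquad\epsilon=c_0h^m,\qquad v_j=\epsilon\,j!\,d_j\,h^{-j-1}.$$

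Since $d_\beta\ne0$ and $m>N$, we have $|v|\asymp\epsilon h^{-N}\to0$, and the last coordinate dominates. Use (5.2), which is allowed because $m\ge k$. Lemma 5.1(iii) gives $|g_v(0)-g_0(0)|\ge ch^m$.

In (5.5), expand $F(\cdot,w)$ to degree $\beta\le\nu-2$. By the choice of $v$, the polynomial part contributes $\epsilon\rho'(t)\,D_BF(0,w)$. So the density of $Q_v-Q_0$ is

$$\epsilon\rho'(t)f(0)f_C(w)+O\{\epsilon hF_0(w)\}. \tag{5.6}$$

For $x/h$ in the range of $z_0$, define

$$\zeta(x)=\epsilon f(0)\,h^{-1}\rho'\{G(x/h)\}\,|G'(x/h)|,$$

and let $\zeta=0$ elsewhere. This function is smooth, is supported in $(-h,h)$ and has integral zero. Also $\int|\zeta|\le C\epsilon$ and $|\zeta^{(j)}|\le C_j\epsilon h^{-j-1}$. As $m\ge s+\beta+1$, the function $f_1=f+D_B\zeta$ belongs to $\mathcal F$ for small $c_0$.

We compare $(g_v,f)$ with $(g_0,f_1)$ through the intermediate joint density

$$F^*(x,w)=F(x,w)+\zeta(x)f_C(w).$$

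Since $f_C\le CF_0$, we have $F^*\ge F/2$ for small $h$. Let $P^*$ be the law of $(W,g_0(X)+\eta)$ when $(X,W)$ has density $F^*$.

The image of $\zeta(x)\,dx$ under $g_0/b$ is $\epsilon f(0)\rho'(t)\,dt$. The added term in $F^*$ therefore reproduces the leading term of (5.6). Lemma 5.2, with $p=0$, gives

$$H^2(P_{g_v,f},P^*)\le C\epsilon^2h^2. \tag{5.7}$$

Let $F_1$ be the density of $(X,W)$ under $f_1$, and put $\psi(l)=f_C(w-l)$. Leibniz's rule gives

$$\psi D_B\zeta=D_B(\psi\zeta)+\sum_{i<\beta}(\psi_i\zeta)^{(i)},$$

where each $\psi_i$ is a linear combination of derivatives of $\psi$ of order at most $\beta$. Since $\beta\le\alpha-2$, the suprema and Lipschitz constants of $\psi$ and the $\psi_i$ on $[-1,1]$ are at most $Cf_C(w)$. Convolving with the law of $U_B$, we find

$$F_1(x,w)-F^*(x,w)=\zeta(x)\{\psi(x)-\psi(0)\}+\sum_{i<\beta}\int f_B^{(i)}(x-l)\psi_i(l)\zeta(l)\,dl.$$

For $|x|\le h$, this is $O\{\epsilon f_C(w)\}$. For $|x|>h$, it vanishes if $\beta=0$. If $\beta>0$ and $|x|>h$, the multiplier of $\zeta$ in each integral is Lipschitz on $[-h,h]$, with constant $Cf_B(x)f_C(w)$. Since $\int\zeta=0$, the difference is then $O\{\epsilon hf_B(x)f_C(w)\}$.

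By (5.3) and (5.4), therefore,

$$H^2(P^*,P_{g_0,f_1})\le\iint\frac{(F_1-F^*)^2}{F^*}\le C\epsilon^2h.$$

Together with (5.7), this gives $H^2(P_{g_v,f},P_{g_0,f_1})\le Ch^{2m+1}$. Taking $h=n^{-1/(2m+1)}$ completes the proof. ∎
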